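# The memory needed to solve a special class of continuous time linear programming problems forward in time

Claude

*Autonomous unpublished manuscript*

**Abstract** The recurrence method of Wen, Lur and Wu approximates the optimal value of a one-constraint continuous time linear program in a single backward sweep over the data. For normalized Lipschitz data and growth rates at most one, $O(\log(1/\varepsilon))$ bits of memory give error $\varepsilon$. For the same class, we determine the memory needed when the data can only be read in chronological order, $p$ times. For fixed $p$, and up to a factor $O(\log^2(1/\varepsilon))$, it is $\varepsilon^{-2/(p(p+3))}$ for the optimal value. It is $\varepsilon^{-2/((p-1)(p+4))}$ for an $\varepsilon$-optimal solution written during the last of $p\ge2$ sweeps. The upper bounds are deterministic, and the lower bounds hold for randomized methods and a single decision function. With $\log^3(1/\varepsilon)$ bits, the necessary and sufficient number of forward sweeps is of order $\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, even if any fixed number of derivatives of the data is bounded.

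**Keywords** Continuous time linear programming problems · Recurrence methods · Memory lower bounds · Multi-pass algorithms

## 1 Introduction

For a horizon $T>0$ and a number $q$ of activities, consider the problem

$$
\begin{aligned}
(SP):\ \text{maximize}\quad&\sum_{j=1}^q\int_0^T f_j(t)x_j(t)\,dt\\
\text{subject to}\quad&\sum_{j=1}^q\Big[\beta_jx_j(t)-\int_0^t\gamma_jx_j(s)\,ds\Big]\le g(t),\quad t\in[0,T].
\end{aligned}
$$

The unknowns $x_j$ are nonnegative, bounded and measurable. The numbers $\beta_j>0$ and $\gamma_j\ge0$ are constants, and $f_j$ and $g\ge0$ are continuous.

This is a one-resource case of Bellman's bottleneck problem [3]. Its duality theory goes back to Tyndall [15] and Levinson [11], and its numerical discretization to Buie and Abrham [4]. Wen, Lur and Wu [17] showed that the discretized problem needs no linear programming solver, and they bounded the discretization error (see also [16]). A recurrence running from $T$ down to $0$ solves the dual, and a second one, running from $0$ to $T$, recovers a primal solution. However, data produced by a simulation or replayed from a record arrive in chronological order. We ask whether the backward recurrence can be replaced by forward ones, and at what cost in memory.

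Tradeoffs between memory and the number $p$ of passes over $N$ items originate with Munro and Paterson [13]. For exact linear programming in the plane, Chan and Chen [7] proved a lower bound of order $N^{1/p}$ in a restricted model. Assadi, Karpov and Zhang [2] proved one of order $N^{1/(2p)}$ for arbitrary algorithms. Guha and McGregor [8] obtained $N^{1/p}$ for another optimization problem of fixed dimension. For additive error $\varepsilon$, the closest result we know is that of Andoni et al. [1]: summarizing an average of one-dimensional hinge functions in one pass takes space of order $\varepsilon^{-1/2}$. That a reverse pass can save exponentially much memory is known for the recognition of well-parenthesized words [5,12]. We know of no earlier memory lower bound for $(SP)$.

In this paper we determine the tradeoff for $(SP)$ under assumptions (A1) and (A2) below, which require normalized Lipschitz data and $\gamma_j\le1$. Put

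$$\theta(p)=p(p+3)/2 .$$

For fixed $p$, the optimal value can be found within $\varepsilon$ in $p$ forward sweeps with $O(\varepsilon^{-1/\theta(p)}\log^2(1/\varepsilon))$ bits, and $\Omega(\varepsilon^{-1/\theta(p)})$ bits are necessary. If $p\ge2$ and an $\varepsilon$-optimal solution must be written during the last sweep, the same holds with $\theta(p)-2$ in place of $\theta(p)$. Thus no fixed number of forward sweeps matches the logarithmic memory of one backward sweep. Yet the exponent decays like $2/p^2$, instead of the order $1/p$ of the bounds above.

The reason is that a sweep can shrink two quantities at once: the length of an interval containing the dual state, and the amount of nonlinearity that this interval meets. The error is controlled by their product. With about $\sigma$ stored trajectories, the $k$th sweep therefore gains a factor $\sigma^{k+1}$. Our hard instances show that this gain is optimal.

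We write $V(P)$ for the optimal value of a problem $(P)$, and $a^\pm=\max\{\pm a,0\}$. Logarithms have base 2.

Section 2 defines forward methods and prepares a rounded form of the recurrence of [17]. Section 3 proves the upper bounds. Section 4 constructs the hard instances, and Sect. 5 derives the lower bounds. Section 6 tabulates the exponents.

## 2 Forward methods and a rounded recurrence

We work under the following conditions.

**Assumption**

(A1) $T=1$, $\beta_j=1$ and $0\le\gamma_j\le1$ for all $j$.

(A2) The functions $f_j:[0,1]\to[-1,1]$ and $g:[0,1]\to[0,1]$ are Lipschitz with constant 1.

Apart from the bound on $\gamma_j$, these conditions can be reached from any Lipschitz data by scaling. Let $\mathcal A$ be the class of instances satisfying them. For an integer $r\ge1$, let $\mathcal S_r\subset\mathcal A$ consist of the instances

$$\text{maximize }\int_0^1f(t)x(t)\,dt\quad\text{subject to}\quad 0\le x(t)\le1+\int_0^tx(s)\,ds, \tag{1}$$

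where $f\in C^\infty[0,1]$ and $\|f^{(\nu)}\|_\infty\le1$ for $0\le\nu\le r$.

**Definition 1** A *forward method* with $p$ sweeps and memory $S\ge1$ partitions $[0,1]$ into finitely many intervals, called cells, of length at most $1/(2p+4)$. It visits the cells from left to right, $p$ times, carrying a state in $\{0,1\}^S$ with a fixed initial value. At each visit, the new state is an arbitrary function of the old state, the numbers of the sweep and of the cell, the restrictions of the $f_j$ and $g$ to the cell, and a random string. The constants $q$ and $\gamma_j$ are known.

A *value method* outputs a number determined by its final state and the random string. A *planning method* has $p\ge2$. At each visit of its last sweep it also outputs, from the information available at that visit, the restriction of a function $x=(x_1,\dots,x_q)$ to the cell.

A method is *$\varepsilon$-accurate* on a class if, for every instance in the class, it succeeds with probability at least $2/3$. A value method succeeds if its output is within $\varepsilon$ of $V(SP)$. A planning method succeeds if $x$ is feasible and has objective value at least $V(SP)-\varepsilon$.

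The bound on the cells only prevents a method from seeing a large part of the horizon at once. Point values, cell minima and exact integrals over a cell are all available. Throughout, we put

$$\eta=\theta(p)\ \text{ for value methods},\qquad \eta=\theta(p)-2=\theta(p-1)+p-1\ \text{ for planning methods}.$$

We now recall what is needed from [17]. Let $N=2^n$ with $n\ge17$, let $h=1/N$, and use $N$ cells of length $h$. Let $b_l$ and $c_{jl}$ be the infima of $g$ and $f_j$ on the $l$th cell. The discretized problem $(P_n)$ maximizes $\sum_{j,l}hc_{jl}x_{jl}$ subject to $x_{jl}\ge0$ and $\sum_j(x_{jl}-h\gamma_j\sum_{i<l}x_{ji})\le b_l$. Add an idle activity by setting $c_{0l}=\gamma_0=0$, and define

$$H_l(y)=\max_{0\le j\le q}(c_{jl}+\gamma_jy),\qquad F_l(y)=y+hH_l(y),\qquad W_N=0,\quad W_{l-1}=F_l(W_l).$$

Then $0\le W_l\le e-1$. By [17, Theorem 1], the numbers $H_l(W_l)$ solve the dual of $(P_n)$, so

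$$V(P_n)=\sum_{l=1}^Nhb_lH_l(W_l). \tag{2}$$

In particular, $V(P_n)=W_0$ when $g\equiv1$. Under (A1) and (A2), the error bound of [17, Theorem 2 and the paragraph after it] gives

$$0\le V(SP)-V(P_n)\le eh^2(N+e-1)+(1+e)(e-1)h\le10h. \tag{3}$$

Since memory is counted in bits, we round to the lattice $\Lambda=h^2\mathbb Z$. Let $\lfloor\cdot\rfloor_\Lambda$ and $\lceil\cdot\rceil_\Lambda$ denote rounding down and up, and put

$$Y_N=0,\qquad Y_{l-1}=\lceil F_l(Y_l)\rceil_\Lambda,\qquad G_l(y)=\lfloor F_l^{-1}(y)\rfloor_\Lambda\quad(y\in\Lambda).$$

The slopes of $F_l$ lie in $[1,1+h]$. Hence $0\le Y_l-W_l\le2h$, and $0\le G_l(z)-G_l(y)\le z-y$ for $y\le z$ in $\Lambda$. Moreover, for $y\in\Lambda$,

$$G_l(y)\ge Y_l\iff y\ge F_l(Y_l)\iff y\ge Y_{l-1}. \tag{4}$$

A *bracket* is an interval $I=(y,z]$ with $y,z\in\Lambda$. Put $|I|=z-y$ and $G_l(I)=(G_l(y),G_l(z)]$, which may be empty. This operation preserves inclusion and disjointness and does not increase length. By (4), $Y_{l-1}\in I$ if and only if $Y_l\in G_l(I)$.

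Let $i_l(y)$ be the smallest index attaining the maximum in $H_l(y)$. By convexity, $\gamma_{i_l(y)}$ is nondecreasing in $y$. Define the *weight* of $I=(y,z]$ at cell $l$ by

$$\mu_l(I)=\begin{cases}\lfloor h\gamma_{i_l(z)}\rfloor_\Lambda-\lfloor h\gamma_{i_l(y)}\rfloor_\Lambda,&|I|>h,\\0,&|I|\le h.\end{cases}$$

Then $0\le\mu_l(I)\le h$. The weights of disjoint brackets contained in a bracket $B$ add up to at most $\mu_l(B)$.

Given activities $j_1,\dots,j_N\in\{0,\dots,q\}$, set $X_0=R_0=0$ and

$$\bar x_l=b_l+X_{l-1},\qquad X_l=\lfloor X_{l-1}+h\gamma_{j_l}\bar x_l\rfloor_\Lambda,\qquad R_l=\lfloor R_{l-1}+hc_{j_ll}\bar x_l\rfloor_\Lambda. \tag{5}$$

The associated step function has $x_{j_l}=\bar x_l$ on the $l$th cell, with all other components zero. It vanishes on that cell if $j_l=0$.

**Lemma 1** *Suppose that (A1) and (A2) hold.*

(i) *The step function is feasible for $(SP)$, and its objective value is at least $R_N$.*

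(ii) *Suppose that $Y_l\in I_l=(y_l,z_l]$, $|I_l|\le3$ and $j_l=i_l(y_l)$ for $1\le l\le N$. Then*

$$0\le V(P_n)-R_N\le3\sum_{l=1}^N\mu_l(I_l)|I_l|+18h .$$

*Proof* (i) For $t$ in the $l$th cell we have $b_l\le g(t)$ and $X_{l-1}\le\sum_j\int_0^t\gamma_jx_j$, which gives feasibility. The objective value is at least $\sum_lhc_{j_ll}\bar x_l\ge R_N$.

(ii) By induction, $0\le\bar x_l\le(1+h)^{l-1}<3$. Write $X_l=X_{l-1}+h\gamma_{j_l}\bar x_l-e_l$ with $0\le e_l<h^2$. Then

$$X_lW_l-X_{l-1}W_{l-1}=h\gamma_{j_l}\bar x_lW_l-e_lW_l-h(\bar x_l-b_l)H_l(W_l).$$

The left sides add up to zero. With $\omega_l(y)=H_l(y)-c_{j_ll}-\gamma_{j_l}y\ge0$, equation (2) gives

$$V(P_n)=\sum_lhc_{j_ll}\bar x_l+\sum_lh\bar x_l\,\omega_l(W_l)+\sum_le_lW_l .$$

The first sum lies in $[R_N,R_N+h]$ and the last in $[0,2h]$. The function $\omega_l$ is convex and 1-Lipschitz, and it vanishes at $y_l$. Hence

$$\omega_l(W_l)\le\omega_l(Y_l)+2h\le\omega_l(z_l)+2h\le(\gamma_{i_l(z_l)}-\gamma_{i_l(y_l)})|I_l|+2h .$$

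Both for $|I_l|\le h$ and for $h<|I_l|\le3$, it follows that $h\,\omega_l(W_l)\le\mu_l(I_l)|I_l|+5h^2$. Summing over $l$ proves (ii). □

**Remark 1** If a backward sweep is allowed, it computes $Y_0$, and also (2) up to $O(h)$, with $O(n)$ bits. One further forward sweep, propagating the bracket $(Y_0-h^2,Y_0]$, writes a $28h$-optimal solution with $O(n)$ bits. This is the benchmark for forward methods.

## 3 A splitting recurrence and upper bounds

Between sweeps we keep a list of pairs $(l,K)$, where $0\le l\le N$ and $K$ is a bracket. The list is *valid* if it contains $(0,(-1,2])$ and $Y_l\in K$ for each of its pairs. Let $K_l$ be the intersection of the brackets listed with index $l$, or $\mathbb R$ if there are none. Put

$$B_0=K_0,\qquad B_l=G_l(B_{l-1})\cap K_l. \tag{6}$$

For a valid list, $Y_l\in B_l$ and $|B_l|\le|B_0|\le3$. We call $|B_0|$ the *width* of the list and $\sum_{l=1}^N\mu_l(B_l)$ its *weight*.

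The following algorithm halves a bracket whenever it has met enough weight. Splitting fixed intervals by counters is the device of [1]. Here the intervals move with the recurrence, and the history of the splits is used to reduce the weight for the next sweep.

**Algorithm 1** Let a valid list of width at most $E$ and weight at most $m\le1$ be given, together with an integer $s\ge1$ such that $sh\le m$. Put $D=18Em/s^2+19h$.

*Step 1:* Cut $B_0$ into at most $s$ brackets of length at most $E/s+h^2$. For each, create a record holding the bracket $I$, a counter and numbers $X,R,X',R'$. The counter and these numbers start at zero. Set $l=1$.

*Step 2:* In each record, replace $I$ by $G_l(I)\cap K_l$, and drop the record if this is empty. Otherwise write $I=(y,z]$ and take $j_l=i_l(y)$. Advance $(X,R)$ by (5), and advance $(X',R')$ by (5) with $1$ in place of $b_l$. Add $\mu_l(I)$ to the counter.

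*Step 3:* Replace each record whose counter is at least $m/s$ by two children. They inherit $X,R,X',R'$ and have counter zero. Their brackets are obtained by cutting $I$ at a lattice point nearest to its midpoint. If $l<N$, increase $l$ and go to Step 2.

*Step 4:* Select the record whose bracket contains $0$, and return its $R$. For this record and each of its ancestors, add to the list the index at which it was created ($0$ in Step 1) and the bracket it had then. Also add $\big(0,(R'-h^2,\lfloor R'+D+2h\rfloor_\Lambda]\big)$.

**Lemma 2** *Algorithm 1 takes one forward sweep and $O(sn)$ bits besides the list, and $0\le V(P_n)-R\le D$. It adds at most $2n+1$ pairs. The new list is valid, has width at most $D+3h$, and has weight at most $4nm/s$.*

*Proof* At cell $l$ the current brackets are disjoint and lie in $B_l$. So the increments of all counters add up to at most $\sum_l\mu_l(B_l)\le m$. There are therefore at most $s$ splits, and at most $3s$ records are ever created. For each of them we keep its parent, its creation index and its initial bracket. All stored lattice numbers are bounded by an absolute constant, which gives the memory bound.

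By (4), exactly one current bracket contains $Y_l$. Since $Y_N=0$, these brackets belong to the selected record and its ancestors. Let $I_l$ be the bracket of this line of records after Step 2 at cell $l$.

A split follows a positive increment, so the bracket being split has length greater than $h\ge3h^2$. Each part therefore has at most $2/3$ of that length. If the line undergoes $d\ge1$ splits, then $3(2/3)^{d-1}>h$, and so $d+1\le2n$ because $n\ge17$. Each of the $d+1$ records of the line collects weight at most $m/s+h\le2m/s$. Consequently

$$\sum_l\mu_l(I_l)\le\frac{4nm}s,\qquad\sum_l\mu_l(I_l)|I_l|\le\frac{2m}s\Big(\frac Es+h^2\Big)\sum_{i\ge0}\Big(\frac23\Big)^i\le\frac{6Em}{s^2}+\frac h3. \tag{7}$$

Lemma 1 gives $0\le V(P_n)-R\le D$. Applied with $g\equiv1$, it gives $R'\le W_0\le R'+D$, and hence $R'\le Y_0\le R'+D+2h$. Thus the new list is valid and has the stated width.

Let $B'_l$ be the brackets (6) of the new list. By induction on $l$, $B_l'$ lies in the bracket of the selected line after Step 3, and so in $I_l$. The first inequality of (7) now bounds the new weight. □

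Repeating Algorithm 1 gives the upper bounds.

**Theorem 1** *Let $0<\varepsilon\le1/2$ and $p\le1/\varepsilon$. There is a deterministic value method and, if $p\ge2$, a deterministic planning method, each with $p$ sweeps and $\varepsilon$-accurate on $\mathcal A$, whose memory satisfies*

$$S\le C\,(\varepsilon^{-1/\eta}+p)\log^2(1/\varepsilon).$$

*The constant $C$ is absolute; in particular it does not depend on $q$.*

*Proof* Let $N=2^n$ be the least power of two with $N\ge\max\{2^{17},106/\varepsilon\}$. Then $h\le1/(2p+4)$. Put

$$\sigma=N^{1/\eta},\qquad s=\lceil4n\sigma\rceil,\qquad m_k=\sigma^{-k},\qquad E_k=3\sigma^{-\theta(k)}+23h .$$

Starting from the list $\{(0,(-1,2])\}$, run Algorithm 1 $p$ times for the value problem and $p-1$ times for the planning problem. Use $E=E_k$ and $m=m_k$ in run $k+1$. In every run $\sigma^{k+1}\le\sqrt N$. Since $s\le5n\sigma$ and $5n\le\sqrt N$, the condition $sh\le m_k$ holds.

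After $k$ runs the list has width at most $E_k$ and weight at most $m_k$. This is clear for $k=0$. The induction step follows from Lemma 2, since $4nm_k/s\le m_{k+1}$, $\theta(k+1)=\theta(k)+k+2$, and

$$\frac{18E_km_k}{s^2}+22h\le\frac{E_k\,\sigma^{-k-2}}{23}+22h\le E_{k+1}.$$

For the value problem, the last number returned is within $E_p=26h$ of $V(P_n)$. By (3), it is within $36h$ of $V(SP)$.

For the planning problem, the last sweep computes the brackets $B_l=(y_l,z_l]$ of (6) and writes the step function (5) with $j_l=i_l(y_l)$. We have $\sum_l\mu_l(B_l)|B_l|\le E_{p-1}m_{p-1}\le26h$. By Lemma 1 and (3), this function is feasible and loses at most $78h+18h+10h\le\varepsilon$.

The records take $O(\sigma n^2)$ bits and the list takes $O(pn^2)$ bits. □

## 4 Hard instances of (SP)

From now on we consider problem (1). We begin with the usual duality identity.

**Lemma 3** *Let $W'=-(f+W)^+$ and $W(1)=0$. Then $V(SP)=W(0)$. For every feasible $x$, with $X(t)=\int_0^tx$,*

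$$V(SP)-\int_0^1fx\,dt=\int_0^1\big[(1+X-x)(f+W)^++x\,(f+W)^-\big]dt. \tag{8}$$

*Proof* Integrating the derivative of $(1+X)W$ gives (8) with $W(0)$ in place of $V(SP)$. The integrand is nonnegative. It vanishes for the feasible function $x(t)=\chi(t)\exp\int_0^t\chi$, where $\chi$ is the indicator of $\{f+W>0\}$. □

Reverse time by putting $u=1-t$, $y(u)=W(1-u)$ and $\kappa(u)=-f(1-u)$. Then

$$y'=(y-\kappa)^+, \tag{9}$$

with $y(0)=0$ and $V(SP)=y(1)$. Over a time interval of length $\lambda$, the flow of (9) preserves order and multiplies distances by factors in $[1,e^\lambda]$. It fixes $0$ as long as $\kappa\ge0$. When $\kappa$ is nondecreasing, the flow is explicit.

**Lemma 4** *Let $\psi$ be smooth and nondecreasing on $[0,\lambda]$ with $\psi(0)=0$, and let $\kappa(u)=\int_0^ue^w\psi'(w)\,dw$. If $a=\psi(u_*)$, the solution of (9) with $y(0)=a$ is*

$$y(u)=\kappa(u)+e^u(a-\psi(u))\quad(u\le u_*),\qquad y(u)=\kappa(u_*)\quad(u\ge u_*).$$

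*Proof* The two expressions agree at $u_*$. The first satisfies $y'=y-\kappa\ge0$. The second satisfies $y'=0$ and $y\le\kappa$. □

We use this to make (9) follow a path in a tree. Recording successive stages of a computation in ever finer digits of a scalar solution is an idea of Kawamura [9]; see also [10]. There the whole vector field can be designed. Here it is fixed and convex in $y$, and only $\kappa$ can be chosen. We give each node its own time slot, and the lengths of these slots produce the quadratic exponent.

Fix integers $k\ge1$ and $s\ge2$. Put $s_1=\dots=s_k=s$ and $s_{k+1}=2$. A *word* of length $i\le k+1$ has its $j$th digit in $\{0,\dots,s_j-1\}$. A *labelling* $\pi$ assigns a digit $\pi(v)\in\{0,\dots,s_{i+1}-1\}$ to each word $v$ of length $i\le k$. It determines the path

$$v^0=\emptyset,\qquad v^{i+1}=v^i\pi(v^i)\quad(0\le i\le k).$$

We call the bit $\pi(v^k)$ the *answer*. Put

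$$\lambda=\frac1{3k+6},\qquad\alpha=\frac\lambda{k+2},\qquad\tau_i=\alpha s^{-i},\qquad d_{i+1}=\frac{d_i\tau_i}{6s_{i+1}}\qquad(1\le i\le k),$$

and $\tau_{k+1}=\tau_k$. The number $d_1>0$ will be chosen in (12). Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral 1. Let $\varphi_J$ be its rescaling to an interval $J$, again with integral 1.

For $0\le i\le k+1$, *block* $i$ is the interval $3i\lambda\le u\le3(i+1)\lambda$. We define $\kappa$ block by block. At the same time we define, for $1\le i\le k+1$, positive numbers $a_v$ indexed by the words of length $i$. They increase in lexicographic order and do not depend on $\pi$. Add the points $0$ and $d_1+\max_va_v$, and list the result as $0=a_{(0)}<a_{(1)}<\dots<a_{(M+1)}$. The two outer gaps have *level* 1. The gap between neighbours $a_v$ and $a_{v'}$ has level $j$ if $v$ and $v'$ first differ in digit $j$. We maintain the following properties:

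$$y(3i\lambda)=a_{v^i},\qquad\text{every gap of level }j\text{ has length in }[d_i,\ e^{3i\lambda}d_j]. \tag{10}$$

**Block 0.** Put $\kappa(u)=-(\pi(\emptyset)+1)d_1e^u\varphi_{[0,\lambda]}(u)$. Then $y(u)=(\pi(\emptyset)+1)d_1e^u\int_0^u\varphi_{[0,\lambda]}$. So (10) holds for $i=1$ with $a_c=(c+1)e^{3\lambda}d_1$, $0\le c<s$.

**Blocks $1\le i\le k$.** Measure time from the start of the block. Assign consecutive slots $J_m=[u_{m-1},u_m]$, with $u_0=0$, to the gaps $[a_{(m-1)},a_{(m)}]$. A gap of level $j$ gets a slot of length $\tau_j$. There are $s+1$ gaps of level 1 and at most $s^j$ of level $j$ for $2\le j\le k$. When $i=k+1$ there are also $s^k$ gaps of level $k+1$. So for every $i\le k+1$ the slots have total length at most $(k+2)\alpha=\lambda$.

Let $\bar u_m$ be the midpoint of $J_m$, and define numbers independent of $\pi$ by

$$z_0=0,\qquad z_m-z_{m-1}=e^{\bar u_m}\,(a_{(m)}-a_{(m-1)}).$$

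If $a_{(m)}=a_v$, put $z^\pi_m=z_m+\pi(v)d_{i+1}$. For $m=0$ and $m=M+1$, put $z_m^\pi=z_m$. By (10),

$$\left|\frac{z^\pi_m-z^\pi_{m-1}}{a_{(m)}-a_{(m-1)}}-e^{\bar u_m}\right|\le\frac{s_{i+1}d_{i+1}}{d_i}=\frac{\tau_i}6\le\frac{|J_m|}6 .$$

Let $J_m'$ and $J_m''$ be the first and last thirds of $J_m$. Since $e^u$ has derivative at least 1 for $u\ge0$,

$$\int e^u\varphi_{J'_m}\le e^{\bar u_m}-\frac{|J_m|}6,\qquad\int e^u\varphi_{J''_m}\ge e^{\bar u_m}+\frac{|J_m|}6 .$$

Hence there are $\zeta_m\in[0,1]$ such that the function given by $\psi(0)=0$ and

$$\psi'=\sum_m(a_{(m)}-a_{(m-1)})\big(\zeta_m\varphi_{J'_m}+(1-\zeta_m)\varphi_{J''_m}\big) \tag{11}$$

satisfies $\int_{J_m}e^u\psi'=z^\pi_m-z^\pi_{m-1}$ for all $m$. On $[0,\lambda]$, define $\kappa$ from $\psi$ as in Lemma 4. Then $\psi(u_m)=a_{(m)}$ and $\kappa(u_m)=z_m^\pi$. By that lemma, the flow over $[0,\lambda]$ takes $a_{(m)}$ exactly to $z_m^\pi$.

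On $[\lambda,3\lambda]$, put $\kappa(u)=\kappa(\lambda)\big(1-\int_\lambda^u\varphi_{[\lambda,2\lambda]}\big)$. Because $\kappa(\lambda)=z_{M+1}$, this piece and its flow map $\Psi_i$ do not depend on $\pi$. Also $\Psi_i(0)=0$. If $a_{(m)}=a_v$, define

$$a_{vc}=\Psi_i(z_m+c\,d_{i+1}),\qquad0\le c<s_{i+1}.$$

The first part of (10) then holds for $i+1$. To check the second, consider the gaps before $\Psi_i$ is applied. Those of level $i+1$ have length $d_{i+1}$. Every other gap, except the top one, comes from an old gap of the same level. It is at most $e^\lambda$ times as long as that gap, and its length is at least $d_i-(s_{i+1}-1)d_{i+1}\ge d_{i+1}$. The map $\Psi_i$ multiplies these lengths by factors in $[1,e^{2\lambda}]$, and the new top gap has length $d_1$. This proves (10) for $i+1$.

**Block $k+1$.** Assign slots in the same way, use (11) with all $\zeta_m=1/2$, and define $\kappa$ by the same formulas. This block does not depend on $\pi$.

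**Choice of $d_1$.** The function $\kappa$ is smooth, since it is constant near every junction. Below, $O_r$ hides constants depending only on $r$ and $\varphi$.

On a slot of level $j$, (10) and (11) give $|\kappa^{(\nu)}|=O_r(d_j\tau_j^{-r})$ for $1\le\nu\le r$. The numbers $s_1\cdots s_jd_j$ decrease by a factor of at least 6 as $j$ increases by one. So the gaps have total length $O(sd_1)$, and $|\kappa|=O(sd_1)$ on blocks $1,\dots,k+1$. Outside the slots, including block 0, the derivatives of order $0\le\nu\le r$ are therefore $O_r(sd_1\lambda^{-r})$, and $s\lambda^{-r}\le\tau_1^{-r}$. Since $d_{k+1}\le d_k$, there is a constant $C_r$ with

$$\max_{0\le\nu\le r}\|\kappa^{(\nu)}\|_\infty\le C_r\max_{1\le j\le k}d_j\tau_j^{-r}.$$

Put $\Delta=r(r-1)/2$. For $j\le k$ we have $d_j\le d_1s^{1-j(j+1)/2}$ and

$$rj-\frac{j(j+1)}2=\Delta-\frac{(j-r)(j-r+1)}2\le\Delta .$$

Thus $d_j\tau_j^{-r}\le d_1\alpha^{-r}s^{1+\Delta}$. We choose

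$$d_1=\frac{\alpha^r}{C_r}s^{-1-\Delta},\qquad\text{so that}\qquad d_{k+1}=\frac{\alpha^r(\alpha/6)^k}{2C_r}\,s^{-\theta(k)-\Delta}. \tag{12}$$

Then $f_\pi(t)=-\kappa(1-t)$ defines an instance in $\mathcal S_r$. The next lemma collects its properties in the original time $t$.

**Lemma 5** *For $0\le i\le k$ let $U_i=[1-(3i+1)\lambda,\,1-3i\lambda]$.*

(i) *On $U_i$, the function $f_\pi$ depends only on the labels of the words of length $i$. Outside these intervals it does not depend on $\pi$.*

(ii) *If $\varepsilon<d_{k+1}/2$, the answer can be recovered from any number within $\varepsilon$ of $V(SP)$.*

(iii) *If $\varepsilon<d_{k+1}\tau_k/12$, the answer can be recovered from $v^k$ and the restriction to $[0,3\lambda]$ of any feasible $\varepsilon$-optimal solution.*

*The rules of recovery do not depend on $\pi$.*

*Proof* Part (i) holds by construction.

By (10), $V(SP)$ is the image of $a_{v^{k+1}}$ under the flow over block $k+1$. This flow is independent of $\pi$ and does not decrease distances. Different words $v^{k+1}$ therefore give known values at least $d_{k+1}$ apart. This proves (ii).

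For (iii), let $v=v^k$. In block $k+1$, take the middle third of the slot of the gap $[a_{v0},a_{v1}]$. There $\psi=(a_{v0}+a_{v1})/2$. Let $Q\subset[0,3\lambda]$ be this third in the time $t$, so that $|Q|=\tau_k/3$. Recall that $f+W=y-\kappa$.

If the answer is 1, Lemma 4 gives $f+W\ge d_{k+1}/2$ on $Q$. Then (8) gives

$$\int_Q(1-x)\le\int_Q(1+X-x)\le\frac{2\varepsilon}{d_{k+1}}<\frac{|Q|}2 .$$

If the answer is 0, Lemma 4 shows that $y$ has been constant since the start of the slot, where it equalled $\kappa$. Meanwhile $\kappa$ has increased by at least $d_{k+1}/2$. So $f+W\le-d_{k+1}/2$ on $Q$, and (8) gives $\int_Qx<|Q|/2$.

Hence the answer is 1 exactly when the mean of $x$ over $Q$ exceeds $1/2$. □

## 5 Lower bounds and the number of sweeps

A forward sweep meets $U_k,\dots,U_0$ in this order, so it reads the tree from the leaves to the root. This leads to the following game. The labelling $\pi$ is uniformly random, and player $i$, for $0\le i\le k$, knows the labels of the words of length $i$. There are $k$ rounds. In each, players $k,k-1,\dots,0$ in turn write $S$ bits on a public board. A referee, who sees the board and $v^k$, then guesses the answer.

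This is the tree pointer jumping problem, whose hardness is known [6,8]. We need the variant in which the referee is given $v^k$, so we include a proof by the round elimination method that goes back to [14].

**Lemma 6** *If a deterministic strategy succeeds with probability at least $2/3$, then $s\le3500\,k^4S$.*

*Proof* Let $\Pi(v)$ be the collection of the labels of $v$ and of all its extensions. For an event $\mathcal E$, let $\operatorname{def}(v\mid\mathcal E)\ge0$ be the logarithm of the number of possible values of $\Pi(v)$ minus the entropy of $\Pi(v)$ given $\mathcal E$.

Let $Z_j$ consist of $v^j$ and the board after $j$ rounds. Fixing $Z_j$, and possibly the next several messages, imposes a separate condition on each player's labels. The players' inputs therefore remain independent under such conditioning.

Put $\delta=1/(72(k+1)^2)$. Call a value $z$ of $Z_j$ *good* if $\operatorname{def}(v^j\mid z)\le\delta$. By Pinsker's inequality, the law of $\pi(v^j)$ given a good $z$ is within total variation distance $\sqrt{\delta/2}$ of uniform. The value of $Z_0$ is good.

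Fix a good value $z$ of $Z_j$ with $j<k$, and write $v=v^j$. Let $A$ be the messages of players $k,\dots,j+1$ in round $j+1$. They contain at most $kS$ bits. By subadditivity of entropy,

$$\mathbb E_A\sum_{c=0}^{s-1}\operatorname{def}(vc\mid z,A)\le\mathbb E_A\operatorname{def}(v\mid z,A)\le\delta+kS .$$

Given $z$, the digit $\pi(v)$ is independent of $A$, and its law is within $\sqrt{\delta/2}$ of uniform. By Markov's inequality, the probability that $\pi(v)$ is a digit $c$ with $\operatorname{def}(vc\mid z,A)>\delta$ is at most

$$\frac{\delta+kS}{s\delta}+\sqrt{\delta/2}. \tag{13}$$

Given $(z,A)$, the digit $\pi(v)$ and the remaining messages of the round depend only on the inputs of players $0,\dots,j$. Revealing them does not change the law of any $\Pi(vc)$. So (13) bounds the conditional probability that $Z_{j+1}$ is not good.

If $Z_k$ is good, the referee succeeds with probability at most $1/2+\sqrt{\delta/2}$. Therefore

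$$\frac23\le\frac12+(k+1)\sqrt{\delta/2}+\frac{k(\delta+kS)}{s\delta}=\frac7{12}+\frac{k(\delta+kS)}{s\delta}.$$

Hence $s\le12k+864k^2(k+1)^2S\le3500k^4S$. □

We can now prove the main result.

**Theorem 2** *For each integer $r\ge1$ there is $c_r>0$ such that, for all $p$ and all $\varepsilon>0$, every value or planning method with $p$ sweeps that is $\varepsilon$-accurate on $\mathcal S_r$ has memory*

$$S\ge c_r\,p^{-4}\,\varepsilon^{-1/(\eta+r(r-1)/2)} .$$

*In particular, $S\ge c_1p^{-4}\varepsilon^{-1/\eta}$ on $\mathcal S_1$ and on $\mathcal A$, so both exponents in Theorem 1 are optimal.*

*Proof* Take $k=p$ for a value method and $k=p-1$ for a planning method. Let $s=3500k^4S+1$, and put $A_k=\alpha^{r+1}(\alpha/6)^k/(24C_r)$. Suppose that

$$\varepsilon<A_k\,s^{-\eta-\Delta}. \tag{14}$$

By (12), Lemma 5(ii) applies to a value method and Lemma 5(iii) to a planning method. By averaging, we can fix the random string so that the method succeeds on $f_\pi$ for at least $2/3$ of all labellings.

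The cells have length at most $1/(2k+4)<2\lambda$, and the intervals $U_i$ are at least $2\lambda$ apart. So the cells can be divided into $k+1$ consecutive groups, given to players $k,\dots,0$ in this order, in such a way that player $i$ has all the cells meeting $U_i$. By Lemma 5(i), each player knows the data on the cells of that group. The players simulate $k$ sweeps, each writing the state reached at the end of the group.

For a value method, the referee reads the final state and applies Lemma 5(ii). For a planning method, the referee starts sweep $p$ from that state and runs it over the cells meeting $[0,3\lambda]$. These cells lie to the left of $U_k=[5\lambda,6\lambda]$, so their data do not depend on $\pi$. The referee then applies Lemma 5(iii).

In both cases the answer is found with probability at least $2/3$, contrary to Lemma 6. Hence (14) fails, and $s\ge(A_k/\varepsilon)^{1/(\eta+\Delta)}$. Finally, $\log(1/A_k)=O_r(k\log(k+2))$ and $\eta\ge k^2/2$. So $A_k^{1/(\eta+\Delta)}$ is bounded below by a positive constant depending only on $r$. Since $s\le3501p^4S$, the theorem follows. □

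Theorems 1 and 2 are uniform in $p$, so they also determine how many sweeps a given memory requires.

**Theorem 3** *Fix $r\ge1$, one of the classes $\mathcal A$ and $\mathcal S_r$, and one of the two kinds of method. Let $L=\log(1/\varepsilon)$, and let $p^*$ be the least number of sweeps of an $\varepsilon$-accurate method with memory $S$. As $\varepsilon\to0$, uniformly for $L^3\le S\le1/\varepsilon$,*

$$p^*=\Theta\big(\sqrt{L/\log S}\,\big).$$

*If moreover $\log S/\log L\to\infty$ and $\log S/L\to0$, then $p^*=(1+o(1))\sqrt{2L/\log S}$.*

*Proof* Let $p\ge2$ be least with

$$\theta(p)-2\ge\frac{L}{\log(S/(2CL^2))} .$$

For small $\varepsilon$ the denominator is at least $\frac14\log S$. Hence $p=O(\sqrt{L/\log S})$ and $CpL^2\le S/2$. Also $C\varepsilon^{-1/\eta}L^2\le S/2$. Theorem 1 gives $p^*\le p\le L$. Theorem 2 then gives

$$\theta(p^*)+\Delta\ge\frac L{\log(SL^4/c_r)},$$

and for small $\varepsilon$ this denominator is at most $3\log S$. Since $\theta(p^*)+\Delta\le(2+\Delta)(p^*)^2$, the first assertion follows.

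Under the further conditions, both denominators are $(1+o(1))\log S$ and both quotients tend to infinity. The second assertion follows from $\theta(p)\sim p^2/2$. □

## 6 Values of the exponents

Table 1 lists the optimal exponents given by Theorems 1 and 2. For comparison, it includes plain multisection, in which each sweep shoots from equally spaced guesses for $Y_0$ and uses only the sign test (4).

**Table 1** The exponent $a$ in the memory $\varepsilon^{-a}$ on the class $\mathcal A$, up to logarithmic factors

| Forward sweeps $p$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Value, multisection | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 |
| Value, optimal | 1/2 | 1/5 | 1/9 | 1/14 | 1/20 | 1/65 |
| Planning, optimal | – | 1/3 | 1/7 | 1/12 | 1/18 | 1/63 |

By Theorem 3 with $S=L^3$, replacing the single backward sweep of [17] takes $\Theta(\sqrt{L/\log L})$ forward sweeps, and the same holds for any fixed higher power of $L$. In particular, no forward shooting scheme with memory polynomial in $L$ can double the number of correct digits at each sweep uniformly over $\mathcal S_r$.

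For fixed $p$ and $r\ge2$ our bounds do not match. They place the memory exponent on $\mathcal S_r$ between $1/(\eta+r(r-1)/2)$ and $1/\eta$, and we have not determined its exact value.
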